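# BOUNDED VARIATION AND AN EXACT MULTIPLIER FORMULA FOR THE VALUE FUNCTION OF SMOOTH OPTIMIZATION PROBLEMS WITH VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucet and Ye showed that, under a growth hypothesis, the value function $V$ of an optimization problem with variational inequality constraints is lower semicontinuous in the right-hand sides. They also bounded its limiting and singular subdifferentials by the normal and abnormal coderivative (CD) multipliers. We strengthen both conclusions for problems with definable constraint sets and functions of class $C^{n-l+2}$, where $n$ is the number of upper-level variables and $l\le n$ is the number of equality constraints. We use the same growth hypothesis and no constraint qualification. Every truncation $\min\{V,T\}$ has bounded variation, and the multipliers describe its distributional derivative exactly: the normal multiplier gives the density of the absolutely continuous part, and an abnormal multiplier gives the direction of the singular part. The order $n-l+2$ cannot be lowered when the equations and the variational inequality have at least two rows in total. We deduce Lipschitz continuity in the mean under nonadditive perturbations and, under a pointedness condition, two-sided subdifferential estimates at a given parameter.

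**Key words.** sensitivity analysis, variational inequality constraints, complementarity constraints, value functions, abnormal multipliers, bounded variation

**AMS subject classifications.** 49K40, 90C31, 90C33, 26B30

## 1. Introduction.

This paper concerns the optimal value of the optimization problem with variational inequality constraints

$$
\begin{aligned}
\text{(OPVIC)}\qquad&\text{minimize}&&f(x,y)\\
&\text{subject to}&&\Psi(x,y)\le0,\quad H(x,y)=0,\quad x\in C,\\
&&&y\in\Omega,\quad\langle F(x,y),y-y'\rangle\le0\quad\forall y'\in\Omega .
\end{aligned}
$$

Here $x\in R^n$, $y\in R^m$, and $f,\Psi,H,F$ take values in $R,R^d,R^l,R^m$. We write $z=(x,y)$ and $c=d+l+m\ge1$. Our basic assumptions are as follows.

**(BA)** We have $n\ge l$, and $f,\Psi,H,F$ are of class $C^k$ on $R^{n+m}$, where $k:=n-l+2$. The set $C\subseteq R^n$ is closed, and $\Omega\subseteq R^m$ is nonempty, closed, and convex. Both sets are definable in one o-minimal structure on the real field.

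The sets may be polyhedral or semialgebraic, for example. The functions need not be definable, and $F$ need not be monotone. If $n<l$, almost every perturbation of a problem with $C^1$ data is infeasible, so we leave that case aside.

Let $N_\Omega$ be the normal cone map of $\Omega$. For $a=(p,q,r)\in R^c$, consider the problem with a generalized equation constraint

$$
\begin{aligned}
\mathrm{GP}(a)\qquad&\text{minimize}&&f(z)\\
&\text{subject to}&&\Psi(z)\le p,\quad H(z)=q,\quad x\in C,\quad r\in F(z)+N_\Omega(y).
\end{aligned}
$$

The OPVIC is $\mathrm{GP}(0)$. Denote the optimal value by $V(a)$, with $\inf\emptyset=+\infty$, and the solution set by $\Sigma(a)$. We fix a bounded open set $O\subseteq R^c$ and impose the growth hypothesis of Lucet and Ye [10].

**(GH)** For each $T\in R$, the set $S_T$ of points $z$ that satisfy $f(z)\le T$ and are feasible for some $a\in O$ is bounded.

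The main theorem of [10, Theorem 3.5], which requires only Lipschitz functions and no definability, says that $V$ is lower semicontinuous and

$$
\partial V(a)\subseteq-M^1(\Sigma(a)),\qquad\partial^\infty V(a)\subseteq-M^0(\Sigma(a)),\tag{1}
$$

where $M^1$ and $M^0$ are the sets of normal and abnormal CD multipliers. If $M^0(\Sigma(a))=\{0\}$, then $V$ is Lipschitz near $a$. The version for nonadditive perturbations needs a further assumption, added in [11].

These estimates have since been refined in several ways. Mordukhovich, Nam, and Yen [14] treated marginal functions in Banach spaces. Guo, Lin, Ye, and Zhang [8] used enhanced multipliers and a weaker compactness condition. Bai and Ye [2] obtained directional estimates, and Mao and Ye [12] studied them in Asplund spaces. Lipschitz continuity under weaker constraint qualifications is considered in [13].

Less is known about equality. For smooth problems, Sard's theorem gives uniqueness of the multiplier at a solution for Lebesgue almost every right-hand side [17, 18]. For definable conic programs that satisfy Robinson's qualification, Bolte, Pauwels, and Traoré [4] showed that the multipliers generate a conservative field for $V$.

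Without a constraint qualification, these results do not say how much $V$ can vary, or whether its multipliers are integrable. They also do not measure the contribution of the abnormal multipliers. For smooth data these occur on a Lebesgue null set, yet $V$ may change by a positive amount across that set, even when it is continuous.

Our main result, Theorem 3.6, answers these questions under (BA) and (GH). Each truncation $V_T:=\min\{V,T\}$ has bounded variation, and the two inclusions (1) become the two parts of an identity between measures:

$$
DV_T=-\mu^1\,1_{\{V<T\}}\,\mathcal L^c-\mu^0\,|D^sV_T|.\tag{2}
$$

Here $\mu^1(a)$ is the unique normal multiplier, and $\mu^0(a)$ is an abnormal multiplier of norm one, unique up to sign. Each is a multiplier at *every* solution of $\mathrm{GP}(a)$. These statements hold almost everywhere for the respective measures.

The bound on the variation depends on the functions only through their $C^k$ norms and the size of $S_T$. If all the data are definable, finiteness of the variation already follows from o-minimality, but the resulting bound depends on their complexity, such as the degrees of the polynomials.

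There are two further consequences. Theorem 3.7 shows that $V_T$, as an element of $L^1(O)$, is Lipschitz under smooth nonadditive perturbations that satisfy the hypotheses uniformly. Corollary 3.9 gives sharper upper estimates and matching lower estimates at a prescribed parameter, provided a certain cone of limits of multipliers is pointed.

For optimization problems with complementarity constraints (OPCCs), formula (2) holds with S multipliers, although (1) can fail for them. Our smoothness assumption is stronger than that of [10], and this is unavoidable: when $l+m\ge2$, bounded variation can fail for data that belong to $C^{k-1,\theta}$ for every $\theta<1$. The critical order does not depend on the number of inequalities or on the dimension of the variational inequality.

The proof counts connected components of fibers. Averages of such counts go back to Kronrod [9] and Vitushkin [19]. Estimating them by polynomial approximation is Yomdin's method [20, 21]. We claim no priority for the counting result, Lemma 3.2, and prove it because we need it at exactly the stated order of smoothness.

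We write $\mathcal L^c$ for Lebesgue measure, $\mathcal H^c$ for $c$-dimensional Hausdorff measure, and $\mathbb T^s=R^s/\mathbb Z^s$. The number of connected components of $S$ is $b_0(S)$. The symbols co, cl, and int denote convex hull, closure, and interior. An integrable function $g$ belongs to $BV(O)$ if its distributional gradient $Dg$ is a finite measure. The singular part of this measure is $D^sg$.

## 2. Preliminaries.

We collect the results from variational analysis, tame geometry, and measure theory that are used below.

**Definition 2.1.** Let $S$ be locally closed at $w\in S$. The regular normal cone $\widehat N_S(w)$ consists of the vectors $\nu$ with $\langle\nu,w'-w\rangle\le o(|w'-w|)$ for $w'\in S$. The limiting normal cone $N_S(w)$ consists of the limits of regular normals at points of $S$ tending to $w$. For a lower semicontinuous function $V$ with epigraph $E$,

$$
\partial V(a)=\{\xi:(\xi,-1)\in N_E(a,V(a))\},\qquad
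\partial^\infty V(a)=\{\xi:(\xi,0)\in N_E(a,V(a))\}.
$$

The coderivative of $N_\Omega$ is $D^*N_\Omega(y,v)(\eta)=\{\xi:(\xi,-\eta)\in N_{\operatorname{Gph}N_\Omega}(y,v)\}$. A cone is *pointed* if a finite sum of its elements vanishes only when all the terms vanish.

**Proposition 2.2** (see [16, Chapters 3, 6, and 9]).

(i) *At a boundary point $w$ of a closed set $S$, we have $N_S(w)\ne\{0\}$. If $N_S(w)$ is pointed, then $S$ coincides with $\operatorname{cl}\operatorname{int}S$ near $w$.*

(ii) *If $K$ is a closed pointed cone, so is $\operatorname{co}K$. The vectors $h$ with $\langle h,\nu\rangle<0$ for all nonzero $\nu\in K$ form a nonempty set whose polar is $\operatorname{co}K$.*

(iii) *If $V$ is lower semicontinuous and $\partial^\infty V(a)=\{0\}$, then $V$ is Lipschitz near $a$. If in addition $\partial V(a)$ is a singleton, then $V$ is strictly differentiable at $a$.*

**Proposition 2.3.**

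(i) (Yomdin–Gromov parametrization; see [15].) *For every $j$, a bounded definable set of dimension at most $s$ is a finite union of images of $C^j$ maps on $(0,1)^s$ whose derivatives up to order $j$ are bounded.*

(ii) (Whitney stratification; see [5, 3].) *A closed definable set $X$ has a finite partition into $C^k$ manifolds such that $N_X(u)$ is orthogonal to the tangent space at $u$ of the manifold containing $u$.*

(iii) (See [21, Chapters 4 and 5].) *For a semialgebraic family of sets there is a constant $\kappa$ with the following properties. Each member has at most $\kappa$ components. A member of dimension at most $i$ that lies in a ball of radius $R$ has $\mathcal H^i$ measure at most $\kappa R^i$. For $0<\varepsilon\le R$, such a member can be covered by $\kappa(R/\varepsilon)^i$ balls of radius $\varepsilon$.*

Apply (i) with $j=k+1$. The maps extend to $C^k$ maps on the closed cube, which is a smooth image of $\mathbb T^s$. Hence *a compact definable set of dimension at most $s$ is a finite union of $C^k$ images of $\mathbb T^s$.*

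**Proposition 2.4** (Sard–Federer; see [7, 3.4.3]). *Let $\Theta$ be a $C^k$ map from an $s$-dimensional manifold to a Euclidean space, and let $0\le j<s$. The image of the set where $d\Theta$ has rank at most $j$ is $\mathcal H^{j+(s-j)/k}$-null.*

A *Lipschitz graph* in $R^{c+1}$ will mean, after a permutation of coordinates, the graph of a Lipschitz function on an open ball of $R^c$. Let $\pi_i:R^{c+1}\to R^c$ delete the $i$th coordinate.

**Proposition 2.5** (see [1, Chapters 2 and 3] and [7, 3.2.27 and 4.5.11]).

(i) *A Lipschitz graph is differentiable at $\mathcal H^c$-almost every point. Two Lipschitz graphs have the same tangent hyperplane at $\mathcal H^c$-almost every common point.*

(ii) *If a Borel set $Y$ is covered, up to an $\mathcal H^c$-null set, by countably many Lipschitz graphs, then*
$$\mathcal H^c(Y)\le\sum_{i=1}^{c+1}\int_{R^c}\#\bigl(Y\cap\pi_i^{-1}(b)\bigr)\,db.$$

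(iii) *Let $E$ be relatively closed in an open set $U\subseteq R^{c+1}$, and suppose its relative boundary has locally finite $\mathcal H^c$ measure. Then this boundary contains a set $\partial^*E$, the reduced boundary, carrying a unit vector field $\nu$ such that*
$$\int_E\operatorname{div}\varphi=\int_{\partial^*E}\langle\varphi,\nu\rangle\,d\mathcal H^c\qquad\forall\varphi\in C^1_c(U;R^{c+1}).$$
*For $w\in\partial^*E$, the sets $(E-w)/\varepsilon$ converge locally in measure to $\{h:\langle\nu(w),h\rangle\le0\}$ as $\varepsilon\downarrow0$.*

## 3. Main results.

We assume (BA) and (GH) throughout this section. Let $z$ be feasible for $\mathrm{GP}(a)$ and let $\lambda\ge0$. As in [10], the index $\lambda$ CD multiplier set $M^\lambda(z)$ consists of the vectors $(\gamma,\beta,\eta)\in R^c$ such that

$$
\begin{cases}
0\in\lambda\nabla f(z)+\nabla\Psi(z)^\top\gamma+\nabla H(z)^\top\beta+\nabla F(z)^\top\eta+N_C(x)\times D^*N_\Omega(y,r-F(z))(\eta),\\
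\gamma\ge0,\quad\langle\gamma,\Psi(z)-p\rangle=0.
\end{cases}
$$

The union of these sets over $z\in\Sigma(a)$ is $M^\lambda(\Sigma(a))$.

We shall treat the epigraph of $V$ as the image of a smooth map. For $u=(x,y,v,\sigma,\sigma_0)$, put

$$
X=C\times\operatorname{Gph}N_\Omega\times R^d_+\times R_+,\qquad
\Phi(u)=\bigl(\Psi(z)+\sigma,\ H(z),\ F(z)+v,\ f(z)+\sigma_0\bigr).
$$

The set $\operatorname{Gph}N_\Omega$ is the image of $R^m$ under $(P_\Omega,I-P_\Omega)$, where $P_\Omega$ is the projection onto $\Omega$. Thus $X$ is closed and definable, and its dimension is at most

$$s:=n+m+d+1=c+k-1.$$

Let $E=\{(a,t)\in O\times R:V(a)\le t\}$, and let $\partial E$ be its boundary relative to $O\times R$. For $w\in E$, define the cone

$$
\mathcal M(w)=\{\nu:\nabla\Phi(u)^\top\nu\in N_X(u)\text{ for some }u\in X\text{ with }\Phi(u)=w\}.
$$

The normal cone to a product is the product of the normal cones. Therefore $-(\gamma,\beta,\eta,\lambda)\in\mathcal M(a,t)$ if and only if some point $z$ feasible for $\mathrm{GP}(a)$ satisfies

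$$
f(z)\le t,\qquad\lambda\ge0,\qquad\lambda(t-f(z))=0,\qquad(\gamma,\beta,\eta)\in M^\lambda(z).\tag{3}
$$

With $t=V(a)$, the next proposition recovers the Lucet–Ye estimates (1).

**Proposition 3.1.** *The set $E$ equals $\Phi(X)\cap(O\times R)$ and is closed in $O\times R$. The graph of $\mathcal M$ is closed over $E$, and $N_E(w)\subseteq\mathcal M(w)$. If $\nu\in\widehat N_E(w)$, then $\nabla\Phi(u)^\top\nu\in\widehat N_X(u)$ for every $u\in X$ with $\Phi(u)=w$.*

*Proof.* By (GH), the set $X\cap\Phi^{-1}(O\times(-\infty,T])$ is bounded for each $T$. This gives attainment of finite infima, the description of $E$, and both closedness assertions. The last assertion follows by composing the inequality that defines $\widehat N_E(w)$ with $\Phi$. Passing to limits gives $N_E(w)\subseteq\mathcal M(w)$. ∎

Our first aim is to bound the area of $\partial E$. We begin with the count of components. Recall that $k=s-c+1\ge2$.

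**Lemma 3.2.** *There is a constant $\kappa$, depending only on $s$ and $c$, such that every $G\in C^k(\mathbb T^s;R^c)$ satisfies*
$$\int_{R^c}b_0\bigl(G^{-1}(b)\bigr)\,db\le\kappa\,\|G\|_{C^k}^c.$$

*Proof.* By scaling, assume $\|G\|_{C^k}\le1$. We also regard $G$ as a periodic map on $R^s$. All constants in this proof, including those implicit in $\lesssim$ and $\gtrsim$, depend only on $s$ and $c$.

Let $J(u)$ be the Euclidean norm of the vector of $c\times c$ minors of $\nabla G(u)$. It equals the product of the singular values. Hence, where $J>0$, the pseudoinverse satisfies $\|\nabla G^+\|\le\kappa_1/J$.

For a closed dyadic cube $Q\subseteq[0,1]^s$ of side $\delta$, let $P_Q$ be the Taylor polynomial of $G$ of degree $k-1$ at its center. On the concentric cube $3Q$,

$$
|G-P_Q|\le\kappa_0\delta^k,\qquad\|\nabla G-\nabla P_Q\|\le\kappa_0\delta^{k-1}.\tag{4}
$$

Fix a constant $\rho\ge6\kappa_0\kappa_1$ that bounds $J$ from above and is large enough for Step 1. Call $Q$ *active* if it contains a point $u$ with

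$$\rho\delta^{k-1}<J(u)\le\rho(2\delta)^{k-1}.$$

*Step 1. The volumes of the active cubes have sum $\lesssim1$.*

Let $Q$ and $u$ be as above. Some minor $g$ satisfies $|g(u)|\gtrsim\rho\delta^{k-1}$. Its Taylor polynomial $\tilde g$ of degree $k-2$ at $u$ satisfies $|g-\tilde g|\lesssim\delta^{k-1}$ on $Q$. By Markov's inequality, $|\nabla\tilde g|\lesssim\delta^{-1}\max_Q|\tilde g|$ on $Q$. There is therefore a dyadic subcube $Q'\subseteq Q$ of side $\gtrsim\delta$ on which $|\tilde g|\ge\frac12\max_Q|\tilde g|$.

None of these constants depends on $\rho$. For sufficiently large $\rho$, it follows that $J\gtrsim\rho\delta^{k-1}$ on $Q'$. Hence every active cube contained in $Q'$ has side $\gtrsim\delta$.

Suppose the interiors of $Q_1'$ and $Q_2'$ meet and $Q_2$ is no larger than $Q_1$. Either $Q_2$ is larger than $Q_1'$, or $Q_2\subseteq Q_1'$. In both cases the sides of $Q_1$ and $Q_2$ are comparable. The interiors of the cubes $Q'$ thus have bounded overlap, and

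$$\sum_{Q\text{ active}}\mathcal L^s(Q)\lesssim\sum_{Q\text{ active}}\mathcal L^s(Q')\lesssim1.$$

*Step 2. Let $Y_Q$ be the closed $3\kappa_0(2\delta)^k$-neighborhood of $G(\{u\in Q:J(u)\le\rho(2\delta)^{k-1}\})$. Then $\mathcal L^c(Y_Q)\lesssim\delta^s$.*

Define $J_Q$ from $P_Q$ as $J$ was defined from $G$. By (4), for a constant $\kappa_2$, the set $Y_Q$ lies in the $\kappa_2\delta^k$-neighborhood of $P_Q(S)$, where

$$S=\{u\in Q:J_Q(u)\le\kappa_2\delta^{k-1}\}.$$

Choose semialgebraically one preimage in $S$ of each point of $P_Q(S)$. The choice can be made with $Q$ and the coefficients of $P_Q$ as parameters. The chosen points then form a set of dimension at most $c$ in a fixed semialgebraic family. By Proposition 2.3(iii), its $\mathcal H^c$ measure is $\lesssim\delta^c$. The area formula gives

$$\mathcal L^c(P_Q(S))\lesssim\delta^{k-1}\delta^c=\delta^s.$$

The boundary of $P_Q(S)$ has dimension at most $c-1$ and diameter $\lesssim\delta$, and it also belongs to a fixed semialgebraic family. By the covering estimate, its $\kappa_2\delta^k$-neighborhood has measure $\lesssim\delta^{c-1}\delta^k=\delta^s$. This proves the claim.

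*Step 3. We assign an active cube to each component of a regular fiber.*

Let $b$ be a regular value and $\Gamma$ a component of $G^{-1}(b)$. For $h\in R^c$, consider on $\{J>0\}$ the differential equation

$$
\dot u=\nabla G(u)^+h.\tag{5}
$$

Its right-hand side is $C^1$, and its solutions satisfy $G(u(t))=G(u(0))+th$.

Call a dyadic number $\delta\le1$ *good* for $\Gamma$ if, whenever $u(0)\in\Gamma$ and $|h|\le3\kappa_0\delta^k$, the solution exists on $[0,1]$ and stays in $\{J>\rho\delta^{k-1}\}$. All sufficiently small $\delta$ are good, because $\Gamma$ is compact. The number $1$ is not good. Let $\delta$ be the largest good number.

Since $2\delta$ is not good, some solution with $u(0)\in\Gamma$ and $|h|\le3\kappa_0(2\delta)^k$ meets $\{J\le\rho(2\delta)^{k-1}\}$ at a first time $t_0\in[0,1]$. Until then its speed is at most $6\kappa_0\kappa_1\delta/\rho\le\delta$.

If $t_0>0$, then $J(u(t_0))=\rho(2\delta)^{k-1}$. If $t_0=0$, then $J(u(t_0))>\rho\delta^{k-1}$ because $\delta$ is good. In either case, a dyadic cube $Q$ of side $\delta$ containing $u(t_0)$ is active. Assign it to $\Gamma$. Note that $b\in Y_Q$ and that $\Gamma$ meets $3Q$.

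*Step 4. For fixed $b$, each cube is assigned to $\lesssim1$ components.*

Let $Q$, of side $\delta$, be assigned to $\Gamma$. Let $B$ be the open ball of radius $3\kappa_0\delta^k$ about $b$. Let $U$ be the set of endpoints $u(1)$ of solutions of (5) with $u(0)\in\Gamma$ and $b+h\in B$.

By compactness of $\Gamma$ and continuous dependence, $U$ is closed in $G^{-1}(B)$. It is also open. Indeed, if $u'$ is near a point of $U$, the backward solution from $u'$ with $h=G(u')-b$ ends in $G^{-1}(b)$ near $\Gamma$, and hence in $\Gamma$. Moreover, $U\cap G^{-1}(b)=\Gamma$. Consequently, a connected subset of $G^{-1}(B)$ that meets $\Gamma$ meets no other component of $G^{-1}(b)$.

By (4), the semialgebraic set $\{u\in3Q:|P_Q(u)-b|\le\kappa_0\delta^k\}$ contains $G^{-1}(b)\cap3Q$ and is contained in $G^{-1}(B)$. Distinct components assigned to $Q$ therefore meet distinct components of this set. Their number is $\lesssim1$ by Proposition 2.3(iii).

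We have shown that $b_0(G^{-1}(b))\lesssim\sum_{Q\text{ active}}1_{Y_Q}(b)$ at every regular value $b$. The critical values form a null set by Proposition 2.4. Integration and Steps 1 and 2 finish the proof. ∎

**Lemma 3.3.** *Let $S$ be a $C^k$ manifold of dimension at most $s$, and let $\Theta:S\to R^{c+1}$ be $C^k$.*

(i) *The image of the set where $d\Theta$ has rank less than $c$ is $\mathcal H^c$-null.*

(ii) *Every other point of $S$ has an open neighborhood $U$ and two associated Lipschitz graphs with the following property. If $u\in U$ and $\Theta(u)\notin\operatorname{int}\Theta(S)$, then $\Theta(u)$ lies on one of the graphs. If that graph is differentiable at $\Theta(u)$, its tangent hyperplane is the range of $d\Theta(u)$.*

*Proof.* Part (i) is trivial if $\dim S<c$. Otherwise it follows from Proposition 2.4, since $c-1+(s-c+1)/k=c$.

For (ii), permute the target coordinates and choose local coordinates in which $\Theta(b,e)=(b,g(b,e))$. Here $b$ ranges over a small open ball and $e$ over a small closed ball, possibly of dimension zero. Let $U$ correspond to the interior of this product.

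The functions $g_-(b)=\min_eg(b,e)$ and $g_+(b)=\max_eg(b,e)$ are Lipschitz. By the intermediate value theorem, the points strictly between their graphs are interior to $\Theta(S)$. This proves the first assertion.

Suppose that $(b,e)\in U$, that $g(b,e)=g_-(b)$, and that $g_-$ is differentiable at $b$. Then $g-g_-$ has a local minimum at $(b,e)$. Thus $\nabla_eg(b,e)=0$ and $\nabla_bg(b,e)=\nabla g_-(b)$, which identifies the range of $d\Theta$. The case of $g_+$ is the same. ∎

**Proposition 3.4.** *Let $S_T$ lie in the closed ball of radius $R$ about the origin. Then*
$$\mathcal H^c\bigl(\partial E\cap\{t<T\}\bigr)\le\Lambda<\infty,$$
*where $\Lambda$ depends only on the dimensions, on $C,\Omega,O,T,R$, and on a bound for the $C^k$ norms of $f,\Psi,H,F$ on that ball.*

*Proof.* All preimages in $X$ of points of $E\cap\{t<T\}$ lie in a compact definable set

$$\{u\in X:|z|\le R,\ |(v,\sigma,\sigma_0)|\le R'\},$$

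where $R'$ is determined by the listed quantities. Write this set as a finite union of $C^k$ images of $\mathbb T^s$, and compose the parametrizations with $\Phi$. We obtain finitely many maps

$$
\Theta_j:\mathbb T^s\to\Phi(X)\tag{6}
$$

whose images cover $E\cap\{t<T\}$. Their number and their $C^k$ norms are controlled by the listed quantities. Each point of $\partial E\cap\{t<T\}$ is a boundary point of one of these images. It is therefore enough to bound the area of the boundary $Y$ of $\Theta(\mathbb T^s)$ for one such map $\Theta$.

By Lemma 3.3, Proposition 2.5(ii) applies to $Y$. Fix $i$, and let $b$ be a regular value of $G=\pi_i\circ\Theta$. Each component $\Gamma$ of $G^{-1}(b)$ is mapped by $\Theta$ onto a compact interval in the line $\pi_i^{-1}(b)$.

A point of this interval other than an endpoint is interior to $\Theta(\mathbb T^s)$. Indeed, the flow (5) moves $\Gamma$ to a connected subset of each nearby fiber. On that subset the $i$th coordinate of $\Theta$ still takes values on both sides of a fixed neighborhood of the given value. Hence

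$$\#\bigl(Y\cap\pi_i^{-1}(b)\bigr)\le2\,b_0\bigl(G^{-1}(b)\bigr)$$

for almost every $b$. Lemma 3.2 now gives $\mathcal H^c(Y)\le2(c+1)\kappa\|\Theta\|_{C^k}^c$. ∎

Next we identify the multipliers along $\partial E$.

**Proposition 3.5.** *There is an $\mathcal H^c$-null set $Z_0\subseteq\partial E$ such that, for each $w\in\partial E\setminus Z_0$, some linear hyperplane $\Pi(w)$ satisfies*

$$
\{0\}\ne N_E(w)\subseteq\mathcal M(w)\subseteq\Pi(w)^\perp\tag{7}
$$

*and*

$$
\operatorname{dist}(w'-w,\Pi(w))=o(|w'-w|)\quad\text{as }w'\to w\text{ in }\partial E.\tag{8}
$$

*Proof.* It suffices to work in $\{t<T\}$ for each integer $T$. Apply Lemma 3.3 to the maps (6) and to the restrictions of $\Phi$ to the strata of $X$ given by Proposition 2.3(ii). For each map, countably many of the neighborhoods $U$ cover the points of rank at least $c$. This yields a countable family of Lipschitz graphs.

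Discard the images of points of rank less than $c$. Discard also the points at which one of the graphs is not differentiable, or at which two graphs have different tangent hyperplanes. By Lemma 3.3(i) and Proposition 2.5(i), only a null set has been removed. For a remaining point $w\in\partial E$, let $\Pi(w)$ be the common tangent hyperplane of the graphs through $w$.

Let $\nu\in\mathcal M(w)$, with corresponding point $u$ in a stratum $S$. By Proposition 2.3(ii), $\nu$ annihilates the range of $d(\Phi|_S)(u)$. This range is $\Pi(w)$ by Lemma 3.3(ii). The other assertions in (7) follow from Propositions 2.2(i) and 3.1.

Finally, the compact sets $\Theta_j^{-1}(w)$ are covered by finitely many of the neighborhoods $U$, each of which we may assume contains a preimage of $w$. The images of the remaining parts of the tori are compact and miss $w$. Thus $\partial E$ is contained near $w$ in finitely many graphs. Each of them either misses a neighborhood of $w$ or is tangent to $\Pi(w)$ at $w$. This proves (8). ∎

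We can now state the main theorem.

**Theorem 3.6.** *Assume* (BA) *and* (GH). *Let $T\in R$, and let $\Lambda$ be the constant of Proposition 3.4.*

(i) *The function $V_T=\min\{V,T\}$ belongs to $BV(O)$, and $|DV_T|(O)\le\Lambda$.*

(ii) *At $\mathcal H^c$-almost every point $(a,V(a))$ of the graph of $V$ over $O$, one of the following holds:*

- (A) *$V$ is strictly differentiable at $a$, and*
$$\partial V(a)=-M^1(\Sigma(a))=\{\nabla V(a)\},\qquad\partial^\infty V(a)=-M^0(\Sigma(a))=\{0\};$$
- (B) *$\partial V(a)=M^1(\Sigma(a))=\emptyset$, and $\partial^\infty V(a)$ and $M^0(\Sigma(a))$ span the same line.*

(iii) *We have*
$$DV_T=-\mu^1\,1_{\{V<T\}}\,\mathcal L^c-\mu^0\,|D^sV_T|,$$
*where $\mu^1$ and $\mu^0$ have the following properties. For $\mathcal L^c$-almost every $a\in O$ with $V(a)<T$, alternative* (A) *holds and*
$$M^1(z)=\{\mu^1(a)\}\qquad\forall z\in\Sigma(a).$$
*For $|D^sV_T|$-almost every $a$, we have $V(a)<T$, $|\mu^0(a)|=1$, $-\mu^0(a)\in\partial^\infty V(a)$, and*
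$$R_+\,\mu^0(a)\subseteq M^0(z)\subseteq R\,\mu^0(a)\qquad\forall z\in\Sigma(a).$$

*In particular, the normal multiplier is integrable, and $\int_{O\cap\{V<T\}}|\mu^1|\,da+|D^sV_T|(O)\le\Lambda$.*

*Proof. Step 1.* Let $w=(a,V(a))\notin Z_0$. By (3), the last coordinate of every element of $\mathcal M(w)$ is nonpositive. If the line $\Pi(w)^\perp$ is not contained in $R^c\times\{0\}$, then (7) forces $N_E(w)$ and $\mathcal M(w)$ to be the same ray. This gives (A), by Proposition 2.2(iii). Otherwise (7) gives (B). Part (ii) follows.

*Step 2.* By Proposition 3.4, Proposition 2.5(iii) applies to $E$. Put $E^*=\partial^*E\setminus Z_0$ and let $w\in E^*$. For each $\varepsilon\in(0,1)$, the set

$$\{w+h:\operatorname{dist}(h,\Pi(w))>\varepsilon|h|\}$$

consists of two open cones, and by (8) neither meets $\partial E$ near $w$. Each cone therefore lies, near $w$, entirely inside or entirely outside $E$. Comparing this with the limit half-space in Proposition 2.5(iii), we see that $\Pi(w)=\nu(w)^\perp$ and that only the cone opposite to $\nu(w)$ lies in $E$. Hence

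$$
\widehat N_E(w)=R_+\,\nu(w).\tag{9}
$$

Write $w=(a,t)$ and $\nu=(\nu',\nu_0)\in R^c\times R$. Upward translations map $E$ into itself. Thus $\nu_0\le0$ and

$$
\nu(a,t)\in\widehat N_E(a,t')\qquad\text{whenever }V(a)\le t'\le t.\tag{10}
$$

By (9) and (10), points of $E^*$ over the same $a$ have the same normal, which we denote by $\nu(a)$. Removing a further null set, we may assume that $E^*$ is a countable union of compact sets on which $\nu$ is continuous. Then $a\mapsto\nu(a)$ is Borel.

*Step 3.* Let $\tau$ be the projection to $O$ of the restriction of $\mathcal H^c$ to $E^*\cap\{t<T\}$. Its mass is at most $\Lambda$, and it is concentrated on $\{V<T\}$.

By (GH), $V$ is bounded below on $O$. Apply the Gauss–Green formula to the fields $(\chi(t)\varphi(a),0)$ and $(0,\chi(t)\psi(a))$, where $\varphi$ and $\psi$ are $C^1$ with compact support in $O$. Let the smooth cutoff $\chi$ increase to $1_{\{t<T\}}$. We obtain

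$$
\int_O(T-V_T)\operatorname{div}\varphi\,da=\int\langle\varphi,\nu'\rangle\,d\tau,\qquad
-\int_{\{V<T\}}\psi\,da=\int\psi\,\nu_0\,d\tau.
$$

In other words,

$$
DV_T=\nu'\,\tau,\qquad1_{\{V<T\}}\,\mathcal L^c=|\nu_0|\,\tau.\tag{11}
$$

The first identity proves (i). The second shows that $\tau$ is absolutely continuous on $\{\nu_0<0\}$ and singular on $\{\nu_0=0\}$. It also shows that $\nu_0(a)<0$ for almost every $a$ with $V(a)<T$. Put $\mu^1=-\nu'/|\nu_0|$ on $\{\nu_0<0\}$ and $\mu^0=-\nu'$ on $\{\nu_0=0\}$. Then (11) becomes the formula in (iii).

*Step 4.* By (10), $\nu(a)\in\widehat N_E(a,V(a))$. Proposition 3.1 therefore shows that $\mu^1(a)$, or $\mu^0(a)$ as the case may be, is a multiplier at every $z\in\Sigma(a)$.

Take $(a,t)\in E^*$. If $\nu_0(a)<0$, then $t=V(a)$, since otherwise the downward direction would be tangent to $E$ at $(a,t)$. Step 1 then gives (A) and uniqueness of the multiplier.

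If $\nu_0(a)=0$, then $-\mu^0(a)\in\partial^\infty V(a)$. For any $z\in\Sigma(a)$ and $\mu\in M^0(z)$, condition (3) gives $(-\mu,0)\in\mathcal M(a,t)$. By (7), $\mu$ is a multiple of $\mu^0(a)$. ∎

*Remark.* One may replace $x\in C$ by a closed definable constraint $(x,y)\in C'$. The proofs are unchanged if this constraint is included in $X$ and the multipliers are defined through $N_X$.

In that generality, $N_X$ cannot always be split into separate terms for $C'$ and $N_\Omega$, as is done in [10]. For example, let $n=d=l=0$, let $\Omega$ be the unit disc, and take $C'=\{y_1\ge1\}$, $f=0$, and $F=(-1,0)$. Then $V$ is the indicator function of $\{r_1\ge-1,\ r_2=0\}$, so $\partial^\infty V(0)=\{0\}\times R$. The split rule requires $\eta_1=0$ and $\eta_2=\xi_2=0$, and so yields only the zero abnormal multiplier. This is why our abstract constraint involves $x$ alone.

We turn to nonadditive perturbations. Let the functions depend on a further parameter $\alpha$ in a bounded open interval $I$, and denote the value by $V(a,\alpha)$. A vector parameter can be treated by restricting it to lines. For $\mu=(\gamma,\beta,\eta)$, put

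$$L^\lambda(z,\alpha,\mu)=\lambda f+\langle\gamma,\Psi\rangle+\langle\beta,H\rangle+\langle\eta,F\rangle.$$

**Theorem 3.7.** *Assume* (BA), *with $f,\Psi,H,F$ of class $C^k$ on $R^{n+m}\times R$. Assume that* (GH) *holds with bounded sets $S_T$ taken over all $(a,\alpha)\in O\times I$. Then $V_T\in BV(O\times I)$ and*

$$
D_\alpha V_T=\partial_\alpha L^1(z,\alpha,\mu^1)\,1_{\{V<T\}}\,\mathcal L^{c+1}+\partial_\alpha L^0(z,\alpha,\mu^0)\,|D^sV_T|.\tag{12}
$$

*Here $z$ is any solution at $(a,\alpha)$, and $\mu^1,\mu^0$ are the normal and abnormal multipliers for which*

$$
D_aV_T=-\mu^1\,1_{\{V<T\}}\,\mathcal L^{c+1}-\mu^0\,|D^sV_T|.\tag{13}
$$

*Moreover, for all $\alpha,\alpha'\in I$,*

$$
\int_O|V_T(a,\alpha)-V_T(a,\alpha')|\,da\le\bigl(\Lambda+\mathcal L^c(O)\bigr)\,\vartheta\,|\alpha-\alpha'|,\tag{14}
$$

*where $\vartheta=\sup_{S_T\times I}|\partial_\alpha(f,\Psi,H,F)|$ and $\Lambda$ is a common constant from Proposition 3.4 for the problems with fixed $\alpha\in I$.*

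*Proof.* We use the auxiliary variable of [10]. Replace $\alpha$ in the functions by a new upper-level variable $x'$, and add the equation $x'=\alpha$. Both $n$ and $l$ increase by one, so $k$ is unchanged. The index $\lambda$ multipliers of the enlarged problem are the pairs $(\mu,-\partial_\alpha L^\lambda(z,\alpha,\mu))$ with $\mu\in M^\lambda(z)$. Theorem 3.6 gives bounded variation, (12), and (13).

Since $|\partial_\alpha L^\lambda|\le\vartheta(\lambda+|\mu|)$, these formulas imply

$$|D_\alpha V_T|\le\vartheta\bigl(\mathcal L^{c+1}+|D_aV_T|\bigr).$$

By Theorem 3.6(i) for fixed $\alpha$ and Fubini's theorem, $|D_aV_T|(O\times I')\le\Lambda\,\mathcal L^1(I')$ for every open interval $I'\subseteq I$. Hence, for $\varphi\in C_c^1(O)$ with $|\varphi|\le1$, the function

$$\alpha\mapsto\int_O\varphi(a)V_T(a,\alpha)\,da$$

has distributional derivative bounded by $(\Lambda+\mathcal L^c(O))\vartheta$.

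This function is also continuous. To see this, fix $\alpha$. If $V(a,\alpha)\ge T$, lower semicontinuity makes $V_T$ continuous at $(a,\alpha)$. For almost every other $a$, alternative (A) holds for the problem with fixed $\alpha$. The enlarged problem then has no nonzero abnormal multiplier, so $V$ is Lipschitz near $(a,\alpha)$. Continuity follows by dominated convergence.

The function is therefore Lipschitz with the stated constant. Taking the supremum over $\varphi$ gives (14). ∎

Linear interpolation between two sets of data gives the following consequence.

**Corollary 3.8.** *Let $C$ and $\Omega$ be compact. Let $g=(f,\Psi,H,F)$ and $\tilde g$ both satisfy* (BA), *with value functions $V$ and $\tilde V$. Then*
$$\|V_T-\tilde V_T\|_{L^1(O)}\le\Lambda'\max_{C\times\Omega}|g-\tilde g|,$$
*where $\Lambda'$ depends on $g$ and $\tilde g$ only through a bound for their $C^k$ norms on a ball about the origin containing $C\times\Omega$.*

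Theorem 3.6 also sharpens (1) at a prescribed parameter, because multipliers over a set of zero area may be discarded. Let $\bar a\in O$ with $V(\bar a)$ finite, and put $\bar w=(\bar a,V(\bar a))$. Choose any $\mathcal H^c$-null set $Z$ with

$$Z_0\cap\operatorname{cl}\operatorname{int}E\subseteq Z\subseteq\operatorname{cl}\operatorname{int}E.$$

Let $K$ be the closed cone consisting of $0$ and all limits of vectors in $\mathcal M(w)$ as $w\to\bar w$ in $\partial E\setminus Z$. Put

$$K^1=\{\xi:(\xi,-1)\in K\},\qquad K^0=\{\xi:(\xi,0)\in K\}.$$

By Proposition 3.1, $K^\lambda\subseteq-M^\lambda(\Sigma(\bar a))$ for $\lambda=0,1$.

**Corollary 3.9.** *Assume* (BA) *and* (GH). *If $K^0$ is pointed, and in particular if $M^0(\Sigma(\bar a))$ is pointed, then*

$$
\begin{aligned}
K^1&\subseteq\partial V(\bar a)\subseteq\bigl(-M^1(\Sigma(\bar a))\bigr)\cap\bigl(\operatorname{co}K^1+\operatorname{co}K^0\bigr),\\
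K^0&\subseteq\partial^\infty V(\bar a)\subseteq\bigl(-M^0(\Sigma(\bar a))\bigr)\cap\operatorname{co}K^0.
\end{aligned}
$$

*Proof.* The last coordinates of the elements of $K$ are nonpositive, so $K$ is pointed. Take $h$ with $\langle h,\nu\rangle<0$ for all nonzero $\nu\in K$. By the definition of $K$, there is an open ball $U\subseteq O\times R$ about $\bar w$ such that $\langle h,\cdot\rangle\le0$ on $\mathcal M(w)$ for all $w\in(U\cap\partial E)\setminus Z$.

By (9) and the Gauss–Green formula, the distributional derivative of $1_E$ in the direction $h$ is nonnegative in $U$. The mollifications of $1_E$ are thus nondecreasing along $h$. It follows that $w+\varepsilon h\in E$ whenever $w\in U\cap\operatorname{int}E$, $\varepsilon>0$, and $w+\varepsilon h\in U$. By closedness, the same holds for $w\in U\cap\operatorname{cl}\operatorname{int}E$. Every regular normal $\nu$ at such a point satisfies $\langle h,\nu\rangle\le0$.

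The other points of $U\cap E$ belong to $\partial E\setminus Z$, so their regular normals satisfy the same inequality by Proposition 3.1. Passing to limits and using Proposition 2.2(ii), we get $N_E(\bar w)\subseteq\operatorname{co}K$. Together with (1), this proves the upper estimates.

In particular, $N_E(\bar w)$ is pointed. By Proposition 2.2(i), $Z$ contains $Z_0$ near $\bar w$. For $w\in\partial E\setminus Z$ close to $\bar w$, the cone $\mathcal M(w)$ is not a whole line, since $K$ contains no line. Hence (7) gives $\mathcal M(w)=N_E(w)$. Taking limits yields $K\subseteq N_E(\bar w)$, which proves the lower estimates. ∎

For Lipschitz $V$, this corollary is a multiplier form of Clarke's gradient formula. A related formula for directionally Lipschitz stratifiable functions is due to Drusvyatskiy, Ioffe, and Lewis [6]. Here $V$ is not assumed to be continuous or stratifiable.

## 4. Applications to OPCCs.

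Let $\Omega=R^m_+$. The generalized equation now reads

$$y\ge0,\qquad F(z)-r\ge0,\qquad\langle y,F(z)-r\rangle=0.$$

### 4.1. The multiplier formula via S multipliers.

The S, CD, C, and P multipliers compared in [10] all satisfy

$$
\begin{gathered}
0\in\lambda\nabla f(z)+\nabla\Psi(z)^\top\gamma+\nabla H(z)^\top\beta+\nabla F(z)^\top\eta+N_C(x)\times\{\xi\},\\
\gamma\ge0,\quad\langle\gamma,\Psi(z)-p\rangle=0,\qquad\xi_i=0\text{ if }y_i>0,\qquad\eta_i=0\text{ if }F_i(z)>r_i,
\end{gathered}\tag{15}
$$

for some $\xi\in R^m$. They differ at the indices where $y_i=F_i(z)-r_i=0$. The S multipliers form the smallest of the four sets, and require $\xi_i\le0$ and $\eta_i\le0$ at those indices. The example in [10, section 4.5] shows that (1) can fail for S multipliers. They nevertheless account for the whole derivative of $V_T$.

**Corollary 4.1.** *Assume* (BA) *and* (GH), *with $\Omega=R^m_+$. Then Theorem 3.6*(iii) *holds with the S, C, or P multiplier sets in place of the CD multiplier sets.*

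*Proof.* In Step 4 of the proof of Theorem 3.6, the vectors $\mu^1$ and $\mu^0$ come from regular normals to $X$. The regular normal cone to $\operatorname{Gph}N_{R_+}$ at the origin is $\{(\xi,-\eta):\xi\le0,\ \eta\le0\}$. Thus both vectors are S multipliers.

For uniqueness, stratify each factor $\operatorname{Gph}N_{R_+}$ into the origin and two open rays, and use the product stratification of $X$ in Proposition 3.5. Conditions (15) make $\nabla\Phi(u)^\top(\gamma,\beta,\eta,\lambda)$ orthogonal to the stratum through $u$ whenever $\lambda\sigma_0=0$. This orthogonality is all that was used for the last inclusion in (7). ∎

### 4.2. Sharpness of the results.

We first show that the order of smoothness in (BA) cannot be reduced.

**Proposition 4.2.** *Let $n\ge l$, $l+m\ge2$, $d\ge0$, and $k=n-l+2$. There is an OPCC of these dimensions, with $C=R^n$, that satisfies* (GH) *and has data in $C^{k-1,\theta}_{\rm loc}$ for every $\theta\in(0,1)$, but for which $\min\{V,1\}$ has infinite variation in every neighborhood of $0$.*

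*Proof.* Choose a smooth map $g=(g_1,g_2):R^k\to R^2$, supported inside $(0,1)^k$, whose image is

$$(\{0\}\times[0,1])\cup([0,1]\times[1,2]).$$

To construct it, start with $(0,\chi)$, where $\chi$ is a cutoff function with values in $[0,1]$. Then add a smooth map onto $[0,1]^2$ supported where $\chi=1$. Such a map exists because $k\ge2$.

Take nonincreasing dyadic numbers $\delta_j$ comparable to $(j\log^2(j+1))^{-1/k}$ with $\sum_j\delta_j^k\le1$. Dyadic cubes $e_j+\delta_j[0,1]^k$ with disjoint interiors can then be placed successively in $[0,1]^k$. Define

$$
h(e)=\sum_{j\ge1}\Bigl(j^{-1}g_1\bigl((e-e_j)/\delta_j\bigr),\ 4^{-j}g_2\bigl((e-e_j)/\delta_j\bigr)\Bigr).
$$

The $C^{k-1,\theta}$ norm of the $j$th term is $O(j^{-1}\delta_j^{-(k-1+\theta)})$, which tends to zero. The supports are disjoint, so $h\in C^{k-1,\theta}$. Apart from a segment, the image $Y$ of $h$ is the union of the disjoint rectangles

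$$[0,j^{-1}]\times[4^{-j},2\cdot4^{-j}],\qquad j\ge1.$$

These shrink to the origin, and their horizontal sides have infinite total length. Thus $1_Y$ has infinite variation in every neighborhood of $0$.

Let $z_0=(0,(3,\dots,3))$, and write $z-z_0=(e,e')\in R^k\times R^{l+m-2}$. Set $(H,F)(z)=(h(e),e')$ and $\Psi=(-1,\dots,-1)$. Choose a smooth coercive function $f\ge0$ with $f=0$ when $\|z-z_0\|_\infty\le1$ and $f\ge1$ when $\|z-z_0\|_\infty\ge2$. Coercivity gives (GH).

If $f(z)<1$, then $y>0$, and the complementarity constraint reduces to $F(z)=r$. For $|a|<1$, it follows that $\min\{V(a),1\}=1-1_Y(b)$, where $b$ consists of the first two coordinates of $(q,r)$. ∎

The next example shows that the singular term in (2) is needed even when the data are $C^\infty$, $F$ is strictly monotone, and $V$ is continuous.

*Example 4.3.* Let $P\subseteq[1,2]$ be a Cantor set of positive measure. Choose $F\in C^\infty(R)$ such that $F(0)=0$, $F(y)\to\infty$ as $y\to\infty$, and $F'\ge0$ vanishes exactly on $P$. Consider

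$$\text{minimize }y\quad\text{subject to}\quad y\ge0,\quad F(y)-r\ge0,\quad y(F(y)-r)=0.$$

For $r>0$, the solution is $y=V(r)=F^{-1}(r)$. If $y\notin P$, then $\mu^1=-1/F'(y)$. If $y\in P$, then $M^1=\emptyset$, $M^0=R$, and $\partial^\infty V(r)=R_+$. So the sign ambiguity in alternative (B) does occur.

The set $F(P)$ is null, and $V$ maps it onto $P$. The abnormal term in (2) therefore has mass $\mathcal L^1(P)>0$ when $T>2$ and $O\supseteq F(P)$. Also, $F'$ vanishes to infinite order at $y_0=\max P$. Hence, for every $\varepsilon>0$,

$$\int_{F(y_0)}^{F(y_0+1)}|\mu^1|^{1+\varepsilon}\,dr=\int_{y_0}^{y_0+1}F'(y)^{-\varepsilon}\,dy=\infty.$$

The integrability exponent in Theorem 3.6 is thus optimal.

Corollary 3.9 can be strictly sharper than (1) even when there is no nonzero abnormal multiplier.

*Example 4.4.* Let $n=m=1$, $d=l=0$, $C=R$, and

$$f(x,y)=y-\tfrac12x^3+x^6,\qquad F(x,y)=y-x^3.$$

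Feasibility means $y=\max\{0,x^3+r\}$. For $|r|<1/4$, the unique solution has $x^3=-r$ and $y=0$, and $V(r)=r/2+r^2$.

At $r=0$, we have $M^0=\{0\}$ and $M^1=[-1,0]$. So (1) gives only $\partial V(0)\subseteq[0,1]$. All these multipliers are S multipliers. Those in $(-1,0)$ also satisfy the sequential condition for the enhanced multipliers of [8], since the points $(0,-1/j)$ violate both $y\ge0$ and $F\ge0$.

For small $r\ne0$, the only normal multiplier is $-\frac12-2r$. Including $(0,0)$ in $Z$ gives $K^1=\{\frac12\}$ and $K^0=\{0\}$. Corollary 3.9 then yields the exact result $\partial V(0)=\{\frac12\}$.

### 4.3. Applications to bilevel programming.

Consider the perturbed bilevel problem

$$
\begin{aligned}
&\text{minimize}&&f(x,\omega)\\
&\text{subject to}&&x\in C,\quad\Psi(x,\omega)\le p,\\
&&&\omega\in\operatorname*{argmin}_{\omega'}\{g(x,\omega')-\langle q,\omega'\rangle:\psi(x,\omega')\le-r\},
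\end{aligned}
$$

where $C\subseteq R^n$ is closed and definable. Suppose that $g$ and the components of $\psi$ are convex in $\omega$, and that the lower-level Slater condition holds for all $x\in C$ and $(p,q,r)\in O$. The problem then has the same value as the OPCC in $(x,\omega,y)$ with

$$H=\nabla_\omega g+\nabla_\omega\psi^\top y,\qquad F=-\psi.$$

Each coordinate of $\omega$ adds one variable and one equation, so the required order is $n+2$ whatever the size of the lower-level problem.

Assume that $f,\Psi\in C^{n+2}$, that $g,\psi\in C^{n+3}$, and that this OPCC satisfies (GH). By Theorem 3.6 and Corollary 4.1, every truncation of the bilevel value function has bounded variation, and its derivative is given by (2) with S multipliers. The lower-level solution need not be unique. Neither the linear independence condition nor the strong second order condition, which are used in [10] to obtain Lipschitz continuity, is required.
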